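# The Transactional Conflict Problem with Arbitrary Static Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two transactions conflict, one of them must wait or abort. Alistarh, Haider, Kübler and Nadiradze showed that a random grace period wastes at most twice as much time as the offline optimum, in a model where both face the same conflicts. They asked what can be guaranteed in more general models.

We study the setting in which conflicts come from the data accessed by $n$ synchronous threads, so that every decision changes which conflicts occur later. The programs are arbitrary but fixed in advance, and have at most $N$ instructions in total. The read and write sets of a transaction are revealed when its predecessor commits, and its length only when it commits. An abort costs the work that it undoes.

For every fixed integer $h\ge1$, we give a randomized contention manager whose wasted time is $O(n^{1+1/h}\log^{3h+1}N)$-competitive. The manager is centralized, knows $N$, and is not computationally efficient. Conversely, for large $N\ge n^3$, every randomized manager has ratio $\Omega(n\log N)$, and every deterministic one has ratio $\Omega(nN^{1/15})$. The optimal randomized ratio is therefore $n^{1+o(1)}$ whenever $n^3\le N\le 2^{n^{o(1)}}$.

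## 1 Introduction

In the ski rental problem [2], as in most online problems, the future does not depend on what the algorithm does. This makes it possible to compare the online and offline solutions one decision at a time.

Alistarh, Haider, Kübler and Nadiradze [1] applied this approach to transactional memory. In their *transactional conflict problem*, a requestor needs data held by a running transaction. The system chooses how long to let the holder run before aborting it, without knowing its remaining length. They gave a 2-competitive randomized rule for one conflict. Summing over conflicts, they bounded the total *waste*, which is the running time in excess of the useful work, by twice the optimum.

The summation relies on a conflict model that restricts chains, excludes cycles, and presents the online and offline executions with the same conflicts. They left more general models open.

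When conflicts come from data accesses, the two executions need not meet the same conflicts. Delaying a transaction shifts the rest of its thread against all other threads. A few well-placed delays may let the threads interleave perfectly, while a slightly different choice makes them collide for the rest of the execution. It is then unclear whether an online algorithm can keep its waste close to the optimum.

**Contribution.** We answer the question for static workloads, up to lower-order factors. Let $W^*$ be the optimal waste for $n$ threads with at most $N$ instructions in total.

- We formulate the problem with no restriction on the conflict relation, on the sizes of the data sets, or on the lengths of transactions (Section 3).
- For every fixed $h\ge1$, we give a centralized randomized manager, which knows $N$, for which the expected largest delay of any thread is $O(n^{1/h}\log^{3h+1}N)\cdot(W^*+1)$. Its expected waste is at most $n$ times this bound (Sections 4–6).
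- For large $N\ge n^3$, we prove lower bounds of $\Omega(n\log N)$ on the randomized competitive ratio for waste and $\Omega(nN^{1/15})$ on the deterministic one. Both hold for transactions of unit length (Section 7).

**Techniques.** The manager treats each possible offline schedule as a hypothesis. Hypotheses that differ by less than $r$ in the timing of every instruction can be exchanged by replaying $r$ rounds. At resolution $r$, the optimal schedule is described by about $(W^*/r)\log N$ bits. Mistakes that are expensive to correct should therefore be rare, and we make them rare by following a randomly perturbed leader at all resolutions at once.

The main difficulty is that a hypothesis can be tested only by executing it. After a mistake, the manager must advance every thread to learn which hypotheses survive. Advancing them one at a time loses another factor of $n$.

We instead advance groups of threads, each following its own leader close to the current hypothesis. A wrong hypothesis could make all groups err together. To control this, we charge the groups' mistakes to the hypothesis that guided them, so that the manager abandons hypotheses that are expensive to test.

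**Implications.** The constant bound of [1] does not extend to this model, even for two threads. For any fixed number of threads, the right ratio is polylogarithmic in $N$. Randomization, which improves the single-conflict ratio of [1] from 3 to 2, now makes an exponential difference.

Our upper bound concerns the cost of not knowing the future. Unlike the rule of [1], it uses global information and unbounded computation.

## 2 Related Work

Guerraoui, Herlihy and Pochon [3] gave a contention manager that is $O(s^2)$-competitive for makespan, where $s$ is the number of shared items. Attiya et al. [4] improved this to $O(s)$ and gave matching lower bounds. Sharma and Busch [5] obtained ratios close to $O(s)$ for threads that execute sequences of transactions.

These guarantees multiply the entire running time, so they do not bound the waste in terms of $W^*$. To our knowledge, no earlier result does so for $n$ threads with arbitrary conflicts.

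Requests that are revealed only after earlier ones are served also appear in the $k$-client problem [6] and in multi-threaded paging [7]. For two threads, our problem resembles aligning two strings. There, advancing a random string at each mismatch has cost quadratic in the edit distance [8, 9].

The relative delays of the threads also resemble the state of a metrical task system. Polylogarithmic algorithms for those systems use hierarchical decompositions [10, 11, 12], as we do. They see the cost of every state before moving, whereas our manager has to pay for that information.

We use several known ideas. Exponential perturbations and their memoryless analysis come from Kalai and Vempala [13]. Combining experts across resolutions is a form of chaining [14]. Repairing errors in nested time blocks goes back to interactive coding [15]. Our lower bounds are reductions from those for server problems [16, 17].

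## 3 Model and Preliminaries

### 3.1 Threads and Transactions

There are $n\ge2$ threads. The program of a thread is a nonempty finite sequence of transactions. Each transaction consists of one or more *instructions*, and has a read set and a write set. Two transactions of different threads *conflict* if one writes an item that the other reads or writes.

The workload is *static*: lengths and data sets are fixed in advance, and are the same in every attempt. Thread $j$ has $\rho_j$ instructions, and $\sum_j\rho_j\le N$.

Execution proceeds in rounds. A transaction is *open* if some but not all of its instructions are done, and it commits with its last instruction. Before each round, the manager may abort open transactions, which undoes their instructions and has no further cost. It then selects a set of threads, each of which executes its next instruction. The transactions that are open or executing during a round must be pairwise non-conflicting.

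In particular, the manager can grant a grace period by keeping a requestor waiting and later aborting the holder.

### 3.2 Information and Cost Models

**Information.** The manager knows $n$ and $N$ and observes all threads. It learns the read and write sets of a transaction when that transaction becomes the first uncommitted one of its thread. It learns the length only at commit. Its computation is free, and the workload is independent of its random choices.

**Cost.** Let $C_j$ be the round in which thread $j$ finishes. Each transaction is invoked when its predecessor commits, so the sum of running times of all transactions is $\sum_jC_j$. The *waste* is
$$W=\sum_j(C_j-\rho_j).$$
Let $W^*$ be its minimum over all executions. A manager is *$\gamma$-competitive* if $\mathbb E[W]\le\gamma(W^*+1)$ on every workload with $n$ threads and at most $N$ instructions. Logarithms written $\log$ are binary.

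### 3.3 Background on the Evader Problem

An evader occupies a point of $\{0,\dots,m\}$. Each request names a point that the evader must vacate if it is there. The evader pays the distance that it moves. This is the $m$-server problem on $m+1$ points, with the evader as the uncovered point. The following bounds hold against an oblivious adversary, even if an additive constant is allowed.

**Theorem 1** ([16, 17]). *Every deterministic online evader on $\{0,\dots,m\}$ has competitive ratio at least $m$. Every randomized one has ratio $\Omega(\log m)$.*

## 4 A Manager for Arbitrary Conflicts

Our main result is the following.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every integer $h\ge1$, some randomized manager in the model of Section 3 satisfies*
$$\mathbb E\Big[\max_j\,(C_j-\rho_j)\Big]\le F\cdot(W^*+1),\qquad F=n^{1/h}(C_0h)^h\log^{3h+1}N,$$
*on every static workload. In particular, it is $nF$-competitive.*

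### 4.1 Plans and Tubes

Pad each program to $N$ instructions with unit transactions that access nothing. Choose $H=2^d$ with $2N\le H<4N$.

**Plans.** A *plan* $p$ for a set $V$ of threads assigns the time $x+\delta_j(x)$ to instruction $x$ of each thread $j\in V$. Here $\delta_j$ is nondecreasing, with values in $\{0,\dots,H-1\}$. These times need not agree with the rounds of the actual execution.

Write $p[t]$ for the set of instructions with time at most $t$, and $\|p\|=\sum_{j\in V}\delta_j(N)$ for the total delay. Under $p$, a transaction is *active* from the time of its first instruction through the time of its last. The plan is *valid through $t$* if no two conflicting transactions are both active at any time up to $t$.

Take an optimal execution and delete its aborted attempts, and then its empty rounds. At most $N$ rounds remain. Appending the padding without further delay gives a plan $p^*$ that is valid through all times and has $\|p^*\|=W^*$.

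**Tubes.** Let $r\le H$ be a power of two. A *tube of width $r$* is a class of plans that agree on all the values $\lfloor\delta_j(x)/r\rfloor$. Tubes form a tree under inclusion. Its leaves are single plans, and its root has width $H$.

When we use a tube $u$ as a plan, we mean its earliest plan, whose delays are multiples of $r$. This defines $u$-times, $u[t]$ and $\|u\|$. If $v\subseteq u$ have widths $r'\le r$, then each $v$-time exceeds the corresponding $u$-time by an amount in $[0,r-r']$. Thus
$$u[t-r+r']\subseteq v[t]\subseteq u[t].\tag{1}$$

**Windows.** A *window* is an integer interval $(s,s+r]$, where $r\le H$ is a power of two and $s$ is a multiple of $r$, possibly negative. We write $I^-$ for the window of the same length immediately before $I$.

**Groups.** Let $b=\lceil n^{1/h}\rceil$. Arrange the threads in a tree of *groups*. The group of all threads has height $h$. A group of height $k\ge1$ is partitioned into at most $b$ *parts*, which are groups of height $k-1$. Groups of height 0 are single threads. The restriction of a tube $u$ to a part $G$ is a tube $u|_G$ of the same width.

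We use the parameters
$$\lambda=\ln(16nN^2),\qquad c_k=h+k+2,\qquad \Gamma_k=k(5b+h+7).$$

### 4.2 Scores

For every group $V$ of positive height and every tube $u$ for $V$, draw an independent exponential variable $\xi_u$ of mean 1. The following definitions are by induction on the height $k$ of $V$. They depend on the workload and these variables, but not on the execution.

The *weight* at time $t$ of a tube $u$ of width $r$ is
$$\phi_t(u)=2\lambda\|u\|-r\xi_u+P_t(u),$$
where the penalty $P_t(u)$ is defined below.

For a tube $w$ and a plan $p\in w$, define the *score*
$$S^w_t(p)=\sum_{u:\ p\in u\subseteq w}\phi_t(u)$$
if $p$ is valid through $t$, and $S^w_t(p)=\infty$ otherwise. For a tube $u\subseteq w$, let $S^w_t(u)=\min_{p\in u}S^w_t(p)$.

The *leader of $w$ at time $t$* is the plan of smallest score. Almost surely, distinct plans never tie at a finite score. Ties at infinity are broken by a fixed rule. If the leader of $w$ has finite score and lies in $u\subseteq w$, then it is also the leader of $u$.

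Let $c=c_k$. A window $(s,s+r]$, with $r$ at most the width of $w$, is *quiet for $w$* if some tube $u\subseteq w$ of width $r$ satisfies
$$S^w_{s+cr}(u)<S^w_{s-cr}(u)+r\quad\text{and}\quad S^w_{s+cr}(u)<S^w_{s-cr}(u')\tag{2}$$
for every other tube $u'\subseteq w$ of width $r$. We call $u$ the *witness*. A window that is not quiet is *noisy*. The *date* of the window is $s+cr$.

Finally, $P_t(u)=0$ if $k=1$. For $k\ge2$, let
$$P_t(u)=(d+2)\sum_{\text{parts }G\text{ of }V}\big(\text{total length of the windows noisy for }u|_G\text{ with date}\le t\big).$$

By induction on the height, scores are constant for $t\le0$, and windows with date at most 0 are quiet. Hence all penalties are finite.

Scores are nondecreasing in $t$. So (2) implies that the witness contains the leader of $w$ throughout $[s-cr,s+cr]$, and that this leader has finite score.

**Lemma 1.** *The manager can decide whether $p$ is valid through $t$ once every instruction of $p[t-1]$ has been executed. It can compute the leader of $w$ at time $t$ once every instruction of $w[t]$ has been executed. Instructions that were later undone count as executed.*

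*Proof.* Validity through $t$ depends on which instructions of $p[t-1]$ end a transaction, and on the data sets of the transactions that begin in $p[t]$. The predecessors of these transactions have committed, so all this is known.

By (1), the manager can therefore test every plan in $w$. The penalty $P_t(u)$ of a tube $u\subseteq w$ depends only on scores within the tubes $u|_G$ at times up to $t$. These are computable by induction on the height. $\square$

### 4.3 The Algorithm

Let $X$ denote the set of instructions that are currently done. In the procedures below, $V$ has height $k$, the window is $I=(s,s+r]$, and $u$ has width $r$. Each call succeeds or fails.

**Step$(V,p,t)$**

1. Fail unless $p[t-1]\subseteq X$ and $p$ is valid through $t$.
2. Let $A=p[t]\setminus X$. Let $\mathcal B$ be the set of open transactions, of any thread, that conflict with the transaction of an instruction in $A$.
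3. Fail if $\mathcal B$ contains a protected transaction. Otherwise abort all of $\mathcal B$, execute $A$ in one round, and succeed.

**Cross$(V,u,I)$**

1. If $r=1$, return the result of Step$(V,u,s+1)$.
2. Fail unless $u[s-r]\subseteq X$.
3. Let $v$ be the tube of width $r/2$ containing the leader of $u$ at time $s-r$. Call Cross$(V,v,\cdot)$ on the first half of $I$ and, if that succeeds, on the second half. If both calls succeed, succeed.
4. Otherwise return the result of Repair$(V,u,I)$.

**Repair$(V,u,I)$**

During this call, every transaction of $V$ whose first instruction lies in $u[s-3r]$ is *protected*. The call fails as soon as a call made in line 2 or 3 fails. It also fails, abandoning any nested calls, rather than use more than $\Gamma_kr$ rounds.

1. For $(h+3)r$ rounds, advance the open transactions protected by this call, and nothing else.
2. Process the parts $G$ of $V$ one after another.
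   - If $k=1$, call Step$(G,u|_G,t)$ for $t=s-3r+1,\dots,s+r$.
   - If $k\ge2$, call Cross$(G,u|_G,\cdot)$ on the five windows of length $r$ in $(s-3r,s+2r]$, in order.
3. Let $p$ be the leader of $u$ at time $s+r$. Call Step$(V,p,t)$ for $t=s-3r+1,\dots,s+r$, and succeed.

The manager calls Cross on the group of all threads, its tube of width $H$, and the window $(0,H]$. It then aborts all open transactions and finishes the unpadded programs one at a time, which takes at most $N$ rounds.

**Lemma 2.** *A successful Step$(V,p,t)$ is legal and ends with $p[t]\subseteq X$. Every transaction of $V$ that it aborts begins outside $p[t]$.*

*Proof.* Since $p[t-1]\subseteq X$, each instruction in $A$ is the next one of its thread. Their transactions are active at time $t$, so they do not conflict with each other. All open transactions that conflict with them are aborted.

An open transaction of $V$ has its last instruction outside $p[t-1]$. If it begins in $p[t]$, it is active at time $t$, and validity excludes it from $\mathcal B$. Thus no instruction of $p[t]$ is undone. $\square$

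A successful Cross$(V,u,I)$ ends with a successful Step$(V,p,s+r)$ for some $p\in u$. By (1), when line 2 of Repair is complete, every instruction of $u[s+r]$ has been executed. Lemma 1 now shows that all three procedures use only information available to the manager.

## 5 Analysis

We first bound the noise in tubes that contain the optimal plan. We then bound the time lost by the manager in terms of the noise.

### 5.1 The Expected Length of Noisy Windows

For a tube $w$, let $U(w)$ be the total length of all windows that are noisy for $w$. Let $Q(w)$ be the largest total delay of a leader of $w$ at any time.

Put $\kappa_V=\|p^*|_V\|+|V|/n$, which is additive over the parts of $V$. Define $a_0=0$ and $a_k=16h(d+2)^3(a_{k-1}+6)$. Then
$$a_k\le6\big(17h(d+2)^3\big)^k.$$

**Lemma 3.** *Let $V$ have height $k\ge1$, and let $w$ be a tube containing $p^*|_V$. Then $\mathbb E[U(w)]$ and $\mathbb E[Q(w)]$ are at most $a_k\kappa_V$.*

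*Proof.* We use induction on $k$. Sums over $r$ range over the powers of two up to the width of $w$. Let $Z_r$ be the maximum of $\xi_u-\lambda\|u\|/r$ over all tubes for $V$ of width $r$. Define
$$M_t=S^w_t(w),\qquad R=\lim_{t\to\infty}S^w_t(p^*|_V)+\sum_r rZ_r.$$
A tube of width $r$ has $\phi_t(u)\ge\lambda\|u\|-rZ_r$. Hence every plan in $w$ has score at least $\lambda\|p\|-\sum_r rZ_r$. Since $M_t\le S^w_t(p^*|_V)$, it follows that $Q(w)\le R$, and that $M_t$ increases by at most $R$ over all time.

*Bounding $R$.* A tube of width $r$ is determined by the $|V|N$ nonnegative integers $(\delta_j(x)-\delta_j(x-1))/r$ of its earliest plan, where $\delta_j(0)=0$. These sum to $\|u\|/r$. Therefore
$$\sum_ue^{-\lambda\|u\|/r}\le(1-e^{-\lambda})^{-|V|N}\le1+2|V|Ne^{-\lambda}.$$
For $y\ge0$ we have $\mathbb E[(\xi_u-y)^+]=e^{-y}$, so the same bound holds for $\mathbb E[Z_r]$. As $\sum_r r<8N$, we get
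$$\sum_r r(\mathbb E[Z_r]-1)\le|V|/n.$$

Each of the at most $d+1$ tubes $u$ containing $p^*|_V$ has $\|u\|\le\|p^*|_V\|$ and $\mathbb E[\xi_u]=1$. By induction, its expected final penalty is at most $(d+2)a_{k-1}\kappa_V$. Since $\lambda\le3(d+2)$,
$$\mathbb E[R]\le(d+2)^2(a_{k-1}+6)\kappa_V.\tag{3}$$

*Bounding the noise.* Fix a window $(s,s+r]$, and put $t_0=s-c_kr$ and $t_1=s+c_kr$. Fix a tube $u\subseteq w$ of width $r$, and condition on all variables except $\xi_u$. The penalties for $V$ are then fixed, because they depend only on groups of smaller height.

Up to a null set, the event that $u$ contains the leader at time $t_0$ has the form $\xi_u>\theta$. Suppose it has positive probability, and condition on it. Then $Y=\xi_u-\max(\theta,0)$ is exponential with mean 1. At time $t_0$, every other tube of width $r$ in $w$ has score at least $S^w_{t_0}(u)+rY$.

The increase $\Delta=S^w_{t_1}(u)-S^w_{t_0}(u)\in[0,\infty]$ does not depend on $\xi_u$. The window is quiet unless $\Delta\ge r\min(1,Y)$, which has probability at most $\min(1,\Delta/r)$. On the other hand, $M_{t_1}-M_{t_0}\ge\min(\Delta,rY)$, and
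$$\mathbb E[\min(\Delta,rY)]=r(1-e^{-\Delta/r})\ge\tfrac r2\min(1,\Delta/r).$$
Removing the conditioning and summing over $u$ gives
$$r\cdot\Pr[\text{the window is noisy}]\le2\,\mathbb E[M_{t_1}-M_{t_0}].$$

For a fixed $r$, each time lies in $2c_k$ of the intervals $(t_0,t_1]$. Summing over all windows yields $\mathbb E[U(w)]\le4c_k(d+1)\mathbb E[R]$. The lemma follows from (3) and $c_k\le4h$. $\square$

### 5.2 The Cost of an Execution

A call that follows a wrong hypothesis may abort useful work. The next lemma limits the damage.

**Lemma 4.** *Whenever Repair$(V,u,(s,s+r])$ is called, $u[s-2r]\subseteq X$.*

*Proof.* The calling Cross verified that $u[s-r]\subseteq X$. Consider a transaction of $V$ aborted since then.

If the abort came from a call Step$(V,p,t)$ in line 1 of Cross, then $p\in u$ and $t>s$. By Lemma 2 and (1), the transaction begins at a $u$-time greater than $s-r$.

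Otherwise the abort occurred inside a call Repair$(V,v,(s',s'+r'])$ with $v\subseteq u$, $s'\ge s$ and $r'\le r/2$. The transaction was unprotected, so it begins at a $v$-time greater than $s'-3r'$. It therefore begins at a $u$-time greater than $s-3r'-(r-r')\ge s-2r$. $\square$

A *run of $V$ in $w$* over $(s_0,s_1]$ is a sequence of calls Cross$(V,w,\cdot)$ on consecutive windows covering this interval, started with $w[s_0]\subseteq X$. We call these its *top windows*. The run is *unobstructed* if no Step in it fails because of a transaction protected by a call that encloses the run.

A window is *calm* if every window containing it, including itself and up to the width of $w$, is quiet for $w$.

**Lemma 5.** *Consider an unobstructed run of a group $V$ of height $k\ge1$ in a tube $w$, disregarding the round limits of enclosing calls. Suppose that its top windows are quiet. Let $U$ be the total length of the windows in $(s_0,s_1]$ that are noisy for $w$.*

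*(a) Every call Cross$(V,u,I)$ on a calm window succeeds, and $u$ is the witness of $I$.*

*(b) The calls Repair$(V,\cdot,\cdot)$ use at most $(d+2)\Gamma_kU$ rounds in total. Hence the run uses at most $s_1-s_0+(d+2)\Gamma_kU$ rounds.*

*Proof.* We use induction on $k$, and write $c=c_k$.

Define a tube $g(I)$ for every window of length at most the width of $w$. For the longest windows, $g(I)=w$. For the halves of a window $I$, it is the tube that line 3 of Cross selects from $g(I)$. Every call of Cross for $V$ in the run has the form Cross$(V,g(I),I)$.

*The tubes are correct.* We claim that if $I=(s,s+r]$ is calm, then $g(I)$ and $g(I^-)$ both equal its witness. This is immediate for the longest windows.

Otherwise, let $I$ be a half of $J$, and assume the claim for $J$. The witness of $J$ contains that of $I$, since both contain the leader of $w$ at time $s$. Each of $I$ and $I^-$ is a half of $J$ or of $J^-$. So each of their tubes is selected using the leader of the witness of $J$ at a time in $[s-4r,s]$. Since $c\ge4$, that leader is the leader of $w$ and lies in the witness of $I$. This proves the claim.

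*The initial test is passed.* Consider a call on a calm window $I=(s,s+r]$, and let $u=g(I)$. We show that $u[s-r+1]\subseteq X$ at the start of the call. If $s=s_0$, this follows from $w[s_0]\subseteq X$.

If $s>s_0$, the most recent action was a successful Step$(V,p,s)$. It was made either by Cross on a unit window $J$ ending at $s$, or by line 3 of Repair on a window $J$ ending at $s$. In both cases, $p$ is the leader of $g(J)$ at time $s$.

- If $|J|\le r$, then $J\subseteq I^-$, so $p\in g(I^-)=u$.
- If $|J|>r$, then $J$ immediately precedes a calm window of the same length that contains $I$. By the claim, $g(J)$ contains the leader of $w$ at time $s$. So $p$ is that leader, and again $p\in u$.

Lemma 2 and (1) give $u[s-r+1]\subseteq p[s]\subseteq X$.

If $r=1$, the plan $u$ is valid through $s+1$ by (2). The only protections in force belong to enclosing calls, so Step succeeds. If $r>1$, the test in line 2 is passed. To prove (a), it remains to show that Repair$(V,u,I)$ succeeds if it is called.

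*Protected transactions cause no failure.* Every Step inside this Repair follows a plan in a restriction of $u$, at a time at most $s+kr$. This is clear for $k=1$. For $k\ge2$, it follows by induction, since the windows used by the parts have length at most $r$ and end by $s+2r$.

Suppose that such a Step tries to execute a transaction $T'$ that conflicts with an open transaction $T$ protected by this Repair.

By Lemma 4, $T$ was open when the Repair began, and its next instruction had $u$-time greater than $s-2r$. It then executed $(h+3)r$ instructions without committing. Its last instruction therefore has $u$-time greater than $s+(h+1)r$.

When the Repair began, $T'$ had not committed. It was not open either, because it conflicts with $T$. By Lemma 4, its first instruction has $u$-time in $(s-2r,s+hr]$.

By (1), every plan in $u$ thus satisfies
$$\mathrm{first}(T)<s-2r<\mathrm{first}(T')<s+(h+1)r<\mathrm{last}(T).$$
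No plan in $u$ is then valid through $s+cr$, which contradicts (2).

*The parts succeed within the limit.* Protection keeps $u[s-3r]\subseteq X$ throughout the Repair. If $k=1$, line 2 succeeds in at most $4br$ rounds, since every plan for a single thread is valid.

If $k\ge2$, each part $G$ performs an unobstructed run in $u|_G$ over $(s-3r,s+2r]$. Let $U_G$ be the total length of its noisy windows in this interval. Since $c_{k-1}=c-1$, their dates lie in $(s-cr,s+cr]$.

The increase of the penalty of $u$ is a lower bound on the increase of its score. So (2) gives
$$(d+2)\sum_GU_G\le P_{s+cr}(u)-P_{s-cr}(u)<r.$$
In particular, the top windows of all these runs are quiet. By induction, the runs succeed and use at most $5br+\Gamma_{k-1}r$ rounds in total.

The plan $p$ in line 3 is valid through $s+r$ by (2), and $p[s-3r]\subseteq X$. By Lemma 2, its $4r$ Steps succeed. The Repair needs at most
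$$(h+3)r+5br+\Gamma_{k-1}r+4r=\Gamma_kr$$
rounds, which is within its limit. This proves (a).

*Counting repairs.* By (a), a calm window is repaired only if it has a noisy half. Such windows have total length at most $2U$.

Every window that is not calm lies in a noisy one. For each of the at most $d$ lengths greater than 1, these windows have total length at most $U$.

Each window $I$ is repaired at most once, in at most $\Gamma_k|I|$ rounds. Outside repairs, the run makes at most one Step for each time in $(s_0,s_1]$. This proves (b). $\square$

## 6 Competitive Analysis for the Sum of Running Times

*Proof of Theorem 2.* Let $w$ be the tube of width $H$ for all threads. Write $U=U(w)$, $Q=Q(w)$ and $\Gamma=\Gamma_h$. We show that every thread satisfies
$$C_j-\rho_j\le4(d+2)\Gamma(Q+2U).\tag{4}$$

The round limits ensure that the whole execution takes at most $H+d\Gamma H+N\le4(d+2)\Gamma N$ rounds. This proves (4) if $Q+2U\ge N$.

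Otherwise $(0,H]$ is quiet, and Lemma 5 applies to the initial call. Call a time $t\in(0,H]$ *clean* if no window containing it has a noisy half. At most $2U$ times are not clean. So there is a clean time $t$ with
$$\rho_j+Q\le t\le\rho_j+Q+2U\le H.$$

The windows containing $t$, and their halves, are all calm. By Lemma 5(a), the recursion reaches the unit window $\{t\}$ and makes a successful Step with the leader $p$ of $w$ at time $t$. Since $\|p\|\le Q$, the set $p[t]$ contains all unpadded instructions of thread $j$. That thread has therefore finished.

By Lemma 5(b), at most $t+(d+2)\Gamma U$ rounds have passed at this point. This proves (4).

Now apply Lemma 3, where $\kappa_V=W^*+1$ for the group of all threads:
$$\mathbb E\Big[\max_j(C_j-\rho_j)\Big]\le12(d+2)\Gamma_ha_h\,(W^*+1).$$
The theorem follows from $b\le2n^{1/h}$ and $d+2\le5\log N$. $\square$

As in [1], we can express the guarantee through the relative waste $\omega=W^*/\sum_j\rho_j$ of the optimum.

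**Corollary 1.** *If $W^*\ge1$, the expected sum of running times under the manager of Theorem 2 is at most*
$$\frac{1+2nF\omega}{1+\omega}$$
*times the optimum. For $N\ge4$, one can choose $h$ so that $F=2^{O(\sqrt{\log n\,\log\log N})}\log^{O(1)}N$.*

*Proof.* The expected sum is at most $\sum_j\rho_j+2nFW^*$, and the optimum is $\sum_j\rho_j+W^*$. For the second claim, take $h=\lceil\sqrt{\log n/\log\log N}\rceil$. $\square$

## 7 Lower Bounds

We let two threads play the evader problem with their relative delay. A final, tightly interleaved stage then forces every thread to pay for their mistakes.

**Theorem 3.** *There is a constant $N_0$ such that the following holds for all $n\ge2$ and $N\ge\max(n^3,N_0)$. Every $\gamma$-competitive manager has $\gamma=\Omega(n\log N)$. If it is deterministic, then $\gamma=\Omega(nN^{1/15})$. Both bounds hold even if all transactions have unit length.*

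*Proof.* Put
$$m=\big\lfloor(N/(40n^2))^{1/5}\big\rfloor,\qquad L=2m(m+1),\qquad D=2nLm.$$
Then $m=\Omega(N^{1/15})$. From the manager we construct a $(3+6\gamma/n)$-competitive evader on $\{0,\dots,m\}$, which is deterministic if the manager is. Theorem 1 then gives both bounds.

*Phases.* Divide the requests into phases. Within a phase, let $f(x)$ be the least cost of serving its requests so far, starting anywhere and ending at $x$. Initially $f=0$. The phase ends when $\min f$ reaches $m$, so the offline evader pays at least $m$ in each complete phase. Define the support
$$\Sigma=\{x: f(x)<f(y)+|x-y|\text{ for all }y\ne x\}.$$

A request $q$ replaces $f(q)$ by $\min_{y\ne q}(f(y)+|q-y|)$ and leaves the other values unchanged. If $q\notin\Sigma$, nothing changes. If $q\in\Sigma$, then $f(q)$ increases and $q$ leaves $\Sigma$. An evader can therefore serve all requests by moving into $\Sigma$ after each change.

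Since $f$ is integral and at most $2m$, there are at most $L$ changes. Let $\Sigma_1,\dots,\Sigma_L$ be the resulting supports, repeating the last if necessary.

Every value $f(x)$ equals $f(y)+|x-y|$ for some $y$ in the support. Tracing back from a final minimizer gives points $z_i\in\Sigma_i$ with $\sum_i|z_{i+1}-z_i|\le m$.

*The workload of a phase.* Each thread has $L+1$ stages of $D$ unit transactions. The total length is $n(L+1)D\le40n^2m^5\le N$. In the first $L$ stages:

- transaction $y$ of thread 2 writes an item $e_y$;
- transaction $x$ of thread 1, if it lies in stage $i$, reads all $e_y$ with $y-x\notin\Sigma_i$;
- the other threads access nothing.

Let $\delta_j$ denote the current delay of thread $j$. When threads 1 and 2 execute together, $y-x=\delta_1-\delta_2$.

Consider the following offline execution. Whenever thread 1 reaches a stage $i\le L$, hold one of these two threads until $\delta_1-\delta_2=z_i$. Hold no thread at any other time. The final delays $\delta_j^*$ satisfy $\delta_1^*+\delta_2^*\le2m$, and all others are zero.

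Label each transaction of the last stage with its round in this execution. Two last-stage transactions of different threads conflict exactly when their labels differ. To arrange this, let each write its own new item and read the items of those with which it should conflict. The offline execution is legal, so $W^*\le2m$.

*The evader.* In each phase, simulate a fresh copy of the manager. On learning $\Sigma_i$, continue until thread 1 first executes a transaction of stage $i$ in the same round as thread 2. Then move to $\delta_1-\delta_2$. If the accumulated waste reaches $D/2$, stop simulating and choose arbitrary points of the remaining supports.

Once thread 1 reaches stage $i$, every round before the joint one adds to the waste. So while the waste is below $D/2$, the simulation for $\Sigma_i$ does not go past round $(i-1)D+D/2$. By then, neither a later support nor the last stage has been revealed. The evader is thus online, and its new position lies in $\Sigma_i$.

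*Its cost.* Let $W$ be the manager's waste on the complete workload of the phase. If $W\ge D/2$, the evader pays at most $Lm\le W/n$.

Suppose that $W<D/2$. In each of the $D/2$ rounds of $(LD+D/2,\,LD+D]$, all threads are unfinished and in their last stage. In at least one of these rounds, they all execute.

Their labels in that round agree, so $\delta_j-\delta_j^*$ has the same value $\theta$ for every $j$. Hence $W\ge n\theta$, and
$$\delta_1+\delta_2\le2\theta+2m\le2W/n+2m.$$
The evader's first move costs at most $m$, and its later moves cost at most $\delta_1+\delta_2$ in total.

In both cases, it pays at most $3m+2W/n$. Since $\mathbb E[W]\le\gamma(2m+1)\le3\gamma m$, its expected cost per phase is at most $(3+6\gamma/n)m$. The final, incomplete phase contributes only an additive constant. $\square$

**Corollary 2.** *In the model of Section 3, the optimal randomized competitive ratio for waste is $n^{1+o(1)}$ as $n\to\infty$ with $n^3\le N\le2^{n^{o(1)}}$. For fixed $n\ge2$, it lies between $\Omega(\log N)$ and $O(\log^4N)$.*

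*Proof.* Combine Theorem 3 with Theorem 2, taking $h$ as in Corollary 1 for the first claim and $h=1$ for the second. $\square$

## 8 Conclusion

For static workloads, a contention manager can compete with the optimal waste without any assumption on the pattern of conflicts. The ratio must grow linearly with the number of threads, and a randomized centralized manager nearly attains this.

Our bounds do not match exactly, and we do not know whether the ratio $n\log^{O(1)}N$ is achievable. It also remains open whether comparable guarantees hold for efficient or local managers, or when a transaction reveals its data set gradually.
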